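\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\PP{{\mathbb P}}
\def\B{{\mathcal B}}
\def\one{{\mathbf 1}}
\def\vp{\varepsilon}
\def\wh{\widehat}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\re}{Re}

\title{Lipschitz stable Fourier phase retrieval on polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the recovery of a function on a known convex polytope $P\subseteq\R^d$, $d\geq2$, from the modulus of its Fourier transform. The prior is the nonlinear set of functions whose $H^s(P)$ norm is at most $R$ times their modulus at each vertex. If $P$ is simple and no two segments joining its vertices are parallel, we prove that recovery is globally Lipschitz stable in $L_2$ for all $s\geq d$ and $R>0$. The threshold is sharp: for $d/2<s<d$ and large $R$, no H\"older estimate holds. In dimension three we classify the polytopes in general position for which Lipschitz stability holds. They are the simple polytopes and the pyramids. Thus almost every polytope cut out by half-spaces is stable, while the convex hull of almost every choice of $n\geq4$ points in $\R^3$ is unstable unless it is a tetrahedron. The positive results also hold for oversampled Fourier frames.
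\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Phase retrieval and the Fourier transform}

Let $T$ be an isomorphic embedding of a Hilbert space $\mathcal H$ into an $L_2$-space, such as the analysis operator of a frame. For $0<\sigma\leq1$, we say that $T$ does \emph{$\sigma$-H\"older stable phase retrieval} on $\B\subseteq\mathcal H$ if there is a constant $C$ with
\begin{equation}\label{E:stable}
\inf_{|\alpha|=1}\|f-\alpha g\|\leq C\big\||Tf|-|Tg|\big\|^\sigma(\|f\|+\|g\|)^{1-\sigma}\qquad\text{for all }f,g\in\B.
\end{equation}
The case $\sigma=1$ is \emph{Lipschitz stable phase retrieval}. In infinite dimensions, neither discrete nor continuous frames achieve this on all of $\mathcal H$ \cite{AG,CCD}. Cahill, Casazza and Daubechies \cite{CCD} obtained H\"older stability on sets of the form
\begin{equation}\label{E:CCD}
\B=\{f\in\mathcal H:\|f-\Pi_mf\|\leq\beta_{m+1}\|f\|\text{ for all }m\geq1\},
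\end{equation}
where the $\Pi_m$ are the orthogonal projections onto nested finite-dimensional subspaces $V_m$ and $\beta_m\to0$ quickly. They asked whether Lipschitz stability holds as well.
\medskip

Freeman and Taylor \cite{FT} showed that the answer depends on the frame. Their positive examples are built for the purpose, from vectors such as $\alpha_ne_1+e_n$. The dominant coefficient of the signal enters every measurement with a weight $\alpha_n$ that exceeds the tail $\beta_n$, and so it serves as a phase reference. One of their motivations is the measurement of a power spectrum. In that experiment, however, $T$ cannot be designed. It is the Fourier transform $\wh f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$, acting on functions with a given support.

\begin{problem}\label{P}
For which supports, and under how much smoothness, does the Fourier transform do Lipschitz stable phase retrieval on large infinite-dimensional sets?
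\end{problem}

For discrete images in dimension $d\geq2$, generic uniqueness up to trivial ambiguities is classical \cite{Ha}. Fienup \cite{Fi}, Brames \cite{Br} and Crimmins \cite{Cr} found supports, including triangles, on which nonzero corner values force discrete uniqueness. In the continuum, uniqueness can fail (see \cite{Ro} and Remark \ref{R:final}). Corners of a separate reference object are used in holography \cite{GF}, Maretzke \cite{Ma} suggested that perturbations of a triangular reference might be determined uniquely, and Bianchi \cite{Bi} proved uniqueness for indicator functions of convex polytopes in $\R^3$.

Less is known about stability. Barnett, Epstein, Greengard and Magland \cite{BEGM} showed that the discrete problem typically has no Lipschitz local inverse, and observed that a sharp boundary and an accurate support improve the conditioning. Steinerberger's estimate \cite{St} involves terms that are not determined by the measured moduli. Recent work treats unions of intervals \cite{XX} and sparse signals \cite{ZZ}. For the Gabor transform, $L_2$ stability has been proved locally at the Gaussian \cite{BDPTR}. We know of no published estimate \eqref{E:stable} with $\sigma=1$ for the Fourier transform on a set with nonempty interior in a Sobolev space.
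\medskip

We address Problem \ref{P} for polytopes. Throughout, $d\geq2$ and $P\subseteq\R^d$ is a compact convex polytope with nonempty interior. Functions on $P$ are complex-valued and are extended by zero, and $\|\cdot\|$ is the $L_2$ norm. The space $H^s(P)$ consists of the restrictions to $P$ of functions in $H^s(\R^d)$, so no boundary condition is imposed. For $s>d/2$ and $R>0$, put
\[
\B^s(R)=\{f\in H^s(P):\|f\|_{H^s(P)}\leq R|f(v)|\text{ for every vertex }v\text{ of }P\}.
\]
Like \eqref{E:CCD}, this set is invariant under scalar multiplication. The union over $R$ contains a dense open subset of $H^s(P)$. The vertex values are not assumed to be known.

\begin{definition}
A vertex of $P$ is \emph{simple} if it lies on exactly $d$ edges, and $P$ is \emph{simple} if all its vertices are. We call $P$ \emph{skew} if no two distinct segments joining vertices of $P$ are parallel. A polytope in $\R^3$ is \emph{in general position} if it is skew and any three edges parallel to a common plane either lie in a common facet or form a triangle. A \emph{pyramid} in $\R^3$ is the convex hull of a polygon and a point outside its plane.
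\end{definition}

Our main result is Theorem \ref{T:main}: \emph{if $P$ is a simple skew polytope in $\R^d$ or a skew pyramid in $\R^3$, then the Fourier transform does Lipschitz stable phase retrieval on $\B^s(R)$ for all $s\geq d$ and $R>0$.} Section \ref{S:counter} shows that this is sharp in two ways. For $s<d$ and large $R$, every H\"older estimate fails. For all other polytopes in general position in $\R^3$, Lipschitz stability fails for large $R$ whatever the smoothness. The main result is proved in Section \ref{S:main}. In Section \ref{S:examples} we record the classification in dimension three, treat generic polytopes, and return to frames and the sets \eqref{E:CCD}.
\medskip

The mechanism is that of \cite{FT}, now supplied by the object itself. In a typical direction, each vertex contributes a wave of size $|\xi|^{-d}$ to $\wh f$. This plays the role of $\alpha_n$, and the condition $s\geq d$ corresponds to $\beta_n\lesssim\alpha_n$. The difficulty lies in frequencies that are almost orthogonal to edges. When $d\geq3$, several faces compete there at different scales, and their waves can cancel at a vertex that is not simple. We analyze all the resulting limit problems, and we separate them by cutoffs of small mean oscillation.

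\section{Counterexamples to stable phase retrieval}\label{S:counter}

We write $\jb t=(1+|t|^2)^{1/2}$, and use $\lesssim$ and $\asymp$ for inequalities up to constants. For a vertex $v$, let $C_v$ be the cone generated by $P-v$. Each facet bounds an open half-space containing $\inter P$. Let $O_v$ be the intersection of these half-spaces over the facets that do not contain $v$. The open sets $O_v$ cover $P$, and $P\cap O_v=(v+C_v)\cap O_v$.

For a face $F$, possibly $P$ itself, let $u_F$ be the measure with density $u$ with respect to surface measure on $F$. Let $\xi_F$ be the orthogonal projection of $\xi$ onto the linear space parallel to $F$. The divergence theorem gives
\begin{equation}\label{E:div}
|\xi_F|^2\,\wh{u_F}(\xi)=i\sum_{F'}(\xi\cdot n_{F,F'})\,\wh{u_{F'}}(\xi)-i\,\xi_F\cdot\wh{(\nabla u)_F}(\xi),
\end{equation}
where $F'$ runs over the facets of $F$ and $n_{F,F'}$ is the outer unit normal within $F$.

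Our first counterexample removes the vertex waves near one high frequency and hides a sign change in the resulting gap.

\begin{theorem}\label{T:rough}
Let $P\subseteq\R^d$ be any polytope, let $d/2<s<d$, and let $R>\|\one_P\|_{H^s(P)}$. Then for no $\sigma>0$ does the Fourier transform do $\sigma$-H\"older stable phase retrieval on $\B^s(R)$.
\end{theorem}

\begin{proof}
Choose $\chi_v\in C_c^\infty(O_v)$ with $\sum_v\chi_v=1$ on $P$, and a unit vector $\theta$ orthogonal to no edge. Iterating \eqref{E:div} gives $|\wh{\chi_v\one_P}(\xi)|\lesssim|\xi|^{-d}$ in a cone around $\theta$. Fix an integer $m$. Choose $\varphi_v\in C_c^\infty(\inter C_v)$ with integral $1$ and vanishing moments of orders $1,\dots,m-1$, so that $|1-\wh{\varphi_v}(\eta)|\lesssim|\eta|^m$. For large $N$, put $L=N^{(d-s)/d}$ and
\[
k_N=\sum_v(\chi_v\one_P)*\big(L^de^{iN\theta\cdot x}\varphi_v(Lx)\big)\in C_c^\infty(\inter P).
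\]
Since $\wh{\varphi_v}$ decays rapidly, $\|k_N\|_{H^s(\R^d)}\lesssim N^{s-d}L^{d/2}+o(1)\to0$. The function $p_N=\one_P-k_N$ satisfies
\[
|\wh{p_N}(N\theta+\eta)|\lesssim\sum_v|1-\wh{\varphi_v}(\eta/L)|\lesssim L^{-m}|\eta|^m .
\]

Fix $0\neq\psi\in C_c^\infty(\inter P)$ and let $h_N=N^{-d}e^{iN\theta\cdot x}\psi$. The functions $f=p_N+h_N$ and $g=p_N-h_N$ equal $1$ at the vertices and tend to $\one_P$ in $H^s(P)$. Hence they belong to $\B^s(R)$ for large $N$. We have
\[
\big\||\wh f|-|\wh g|\big\|^2\leq4\int|\wh{p_N}||\wh{h_N}|\lesssim L^{-m}.
\]
On the other hand, $f-\alpha g=(1-\alpha)p_N+(1+\alpha)h_N$, and $p_N/\|p_N\|$ and $h_N/\|h_N\|$ are asymptotically orthogonal. Thus $\inf_{|\alpha|=1}\|f-\alpha g\|\gtrsim N^{-d}$. This contradicts \eqref{E:stable} once $\sigma m(d-s)>2d^2$.
\end{proof}

We next need two expansions in dimension three. Let $\|u\|_{H^3(P)}\leq1$. For a facet $F$, put $n_F=n_{P,F}$ and $\omega_F(\xi)=\jb{\xi_F}^{-1}\max_{e\subseteq F}\jb{\xi_e}^{-1}$, where $e$ runs over edges. The trace theorem and \eqref{E:div} give, in turn,
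\[
|\wh{u_e}|\lesssim\jb{\xi_e}^{-1},\qquad|\wh{(\nabla u)_F}|\lesssim\jb{\xi_F}^{-1},\qquad|\wh{u_F}|\lesssim\omega_F,
\]
and $|\wh{(\nabla u)_P}|\lesssim\jb\xi^{-1}\max_F\jb{\xi_F}^{-1}$. Hence, for $|\xi|\geq1$,
\begin{equation}\label{E:facets}
\wh u(\xi)=i\sum_F\frac{\xi\cdot n_F}{|\xi|^2}\,\wh{u_F}(\xi)+O\Big(|\xi|^{-2}\max_F\jb{\xi_F}^{-1}\Big).
\end{equation}
If $|\xi_F|\gtrsim|\xi|$ for every facet, another application of \eqref{E:div} gives
\begin{equation}\label{E:edges}
\wh u(\xi)=\sum_eA_e(\xi)\wh{u_e}(\xi)+O(|\xi|^{-3}),\qquad A_e(\xi)=-\sum_{F\supseteq e}\frac{(\xi\cdot n_F)(\xi\cdot n_{F,e})}{|\xi|^2|\xi_F|^2}.
\end{equation}
Let $F,F'$ be the facets containing $e$, with dihedral angle $\vartheta$. For $\xi\perp e$, the subtraction formula for tangents yields
\begin{equation}\label{E:Ae}
A_e(\xi)=-\frac{\sin\vartheta}{(\xi\cdot n_{F,e})(\xi\cdot n_{F',e})}\neq0 .
\end{equation}
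This number is positive when the plane through $e$ orthogonal to $\xi$ meets $\inter P$.

\begin{theorem}\label{T:nonsimple}
Let $P\subseteq\R^3$ be a polytope in general position which is neither simple nor a pyramid. Let $s>3/2$ and $R>\|\one_P\|_{H^s(P)}$. Then the Fourier transform does not do Lipschitz stable phase retrieval on $\B^s(R)$.
\end{theorem}

\begin{proof}
Place the origin at a vertex with at least four neighbors. We claim that two of these neighbors lie in no common facet. Suppose otherwise, and take any four neighbors $v_1,v_2,v_3,v_4$ in cyclic order. The diagonals of the vertex figure cross, so some ray in $\inter C_0$ meets both open segments $(v_1,v_3)$ and $(v_2,v_4)$. These segments lie in $\partial P$, and the ray meets $\partial P$ in only one nonzero point. A facet through that point contains all four vertices and does not contain $0$. Since three vertices determine a facet, all neighbors of $0$ lie in one facet that misses $0$. Its plane cuts off from $C_0$ a pyramid which both contains $P$ and is contained in $P$. This contradiction proves the claim.

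Let $v,v'$ be two neighbors with no common facet. Their midpoint $x_0$ lies in $\inter P$. Let $\theta$ be a unit vector orthogonal to $v$ and $v'$. By general position, $e=[0,v]$ and $e'=[0,v']$ are the only edges orthogonal to $\theta$. By \eqref{E:Ae}, the numbers
\begin{equation}\label{E:lambda}
\lambda=|v|A_e(\theta),\qquad\lambda'=|v'|A_{e'}(\theta)
\end{equation}
are positive. Choose $\zeta$ with $v\cdot\zeta=\lambda$ and $v'\cdot\zeta=-\lambda'$, and put $\xi_n=n^2\theta+n\zeta$. For $f=\one_P$ we have $\wh{f_e}(\xi)=|v|(1-e^{-iv\cdot\xi})/(iv\cdot\xi)$. The two contributions of the origin to \eqref{E:edges} cancel, leaving
\[
n^5\wh f(\xi_n+\eta)=ie^{-iv\cdot(\xi_n+\eta)}-ie^{-iv'\cdot(\xi_n+\eta)}+o(1).
\]
Along a subsequence this converges to $\gamma e^{-ix_0\cdot\eta}\cos\big(\tfrac12(v-v')\cdot\eta+\phi\big)$, with $\gamma\neq0$ and $\phi\in\R$.

Let $\psi\neq0$ be real, even, smooth and of small support, and put $h_n=i\gamma e^{i\xi_n\cdot x}\psi(x-x_0)$. Then $\wh{h_n}(\xi_n+\eta)=i\gamma e^{-ix_0\cdot\eta}\wh\psi(\eta)$ with $\wh\psi$ real. Dominated convergence, used first in $\vp$ and then in $n$, gives
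\[
\lim_{\vp\searrow0}\frac{\big\||\wh f+\vp\wh{h_n}|-|\wh f|\big\|}{\vp}=\bigg\|\frac{\re(\overline{\wh f}\,\wh{h_n})}{|\wh f|}\bigg\|\longrightarrow0 .
\]
For small $\vp$, both $f$ and $f+\vp h_n$ belong to $\B^s(R)$. Their distance up to phase is at least $\vp\operatorname{dist}(h_n,\mathbb Cf)$, and $\operatorname{dist}(h_n,\mathbb Cf)\to|\gamma|\|\psi\|>0$.
\end{proof}

\section{Lipschitz stability on simple polytopes and pyramids}\label{S:main}

We now prove our main result.

\begin{theorem}\label{T:main}
Let $P$ be a simple skew polytope in $\R^d$, $d\geq2$, or a skew pyramid in $\R^3$. For every $R>0$ there is a constant $C$ such that, for all $s\geq d$ and all $f,g\in\B^s(R)$,
\[
\inf_{|\alpha|=1}\|f-\alpha g\|_{L_2(P)}\leq C\big\||\wh f|-|\wh g|\big\|_{L_2(\R^d)}.
\]
\end{theorem}

We fix such a $P$ for the rest of the section. Note that every edge of $P$ has a simple endpoint.

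\subsection{Reduction to a linear inequality}
At a simple vertex $v$, let $a_1,\dots,a_d$ be the vectors from $v$ to its neighbors. We use the coordinates $x=v+\sum y_ja_j$, and write $\partial_j=a_j\cdot\nabla$, $t_j=a_j\cdot\xi$ and $J_v=|\det(a_1,\dots,a_d)|$. For $S\subseteq[d]=\{1,\dots,d\}$, let $dy_S$ be Lebesgue measure, in these coordinates, on the face at $v$ spanned by $(a_j)_{j\in S}$. In particular $dy_\emptyset=\delta_v$. Put
\[
w_v(\xi)=\prod_{j=1}^d\jb{t_j}^{-1},\qquad w=\max_{v\text{ simple}}w_v .
\]
A positive continuous function $\omega$ is \emph{moderate} if $\omega(\xi+\eta)\lesssim\jb\eta^N\omega(\xi)$ for some $N$. The functions $w_v$, $w$ and $\omega_F$ are moderate.

For $g\in H^d(\R_+^d)$ with bounded support, one integration by parts in each variable gives
\begin{equation}\label{E:orthant}
\prod_{j=1}^d(1+it_j)\int_{\R_+^d}ge^{-it\cdot y}\,dy=\sum_{T\subseteq[d]}\int_{\R_+^T}g_Te^{-it\cdot y}\,dy_T,
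\end{equation}
where $g_T$ is the trace of $\prod_{j\in T}(1+\partial_j)g$ on $\R_+^T$. By the trace theorem, $g\mapsto g_T$ is bounded into $H^{(d-|T|)/2}$. Hence $|\wh{\chi u}|\lesssim\|u\|_{H^d(P)}w_v$ for $\chi\in C_c^\infty(O_v)$. If $P$ is simple, a partition of unity now gives
\begin{equation}\label{E:decay}
|\wh u|\lesssim\|u\|_{H^d(P)}\,w .
\end{equation}
If $P$ is a pyramid, ordering the $|t_j|$ shows that $w_v$ is comparable to the maximum of $(\jb\xi\jb{\xi_F}\jb{\xi_e})^{-1}$ over the edges and facets with $v\in e\subseteq F$. Thus $w\asymp\jb\xi^{-1}\max_F\omega_F$, and \eqref{E:decay} follows from \eqref{E:facets}.

\begin{proposition}\label{P:linear}
For every $c>0$ there is a constant $C$ with the following property. If $\|u\|_{H^d(P)}\leq1$ and $|u(v)|\geq c$ at every vertex, then
\[
\inf_{t\in\R}\|h-itu\|\leq C\big\|w^{-1}\re(\overline{\wh u}\,\wh h)\big\|\qquad\text{for all }h\in L_2(P).
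\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:main}, assuming Proposition \ref{P:linear}]
Since $\B^s(R)\subseteq\B^d(R)$, we may take $s=d$. By scaling and symmetry, assume $\|g\|_{H^d(P)}\leq\|f\|_{H^d(P)}=1/2$. Let $N$ be the number of vertices. For each vertex $v$, the unimodular $\alpha$ with $|f(v)+\alpha g(v)|<|f(v)|/N$ lie in an arc of length at most $\pi/N$. Choose $\alpha$ outside all these arcs, and put $u=f+\alpha g$ and $h=f-\alpha g$. Then $|u(v)|\geq(2NR)^{-1}$, and
\[
\re(\overline{\wh u}\,\wh h)=|\wh f|^2-|\wh g|^2,\qquad h-itu=(1-it)\Big(f-\frac{1+it}{1-it}\,\alpha g\Big).
\]
Consequently
\begin{equation}\label{E:intensity}
\inf_{|\alpha|=1}\|f-\alpha g\|\leq C\big\|w^{-1}(|\wh f|^2-|\wh g|^2)\big\|.
\end{equation}
The theorem follows because $|\wh f|+|\wh g|\lesssim w$ by \eqref{E:decay}.
\end{proof}

\subsection{Rigidity}
Let $\mu$ be a distribution supported in $P$, and write $\tilde\mu(x)=\overline{\mu(-x)}$ and $D=-i\nabla$. A \emph{solution for $\mu$} is a distribution $h$ supported in $P$ with $\re(\overline{\wh\mu}\,\wh h)=0$, or equivalently
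\begin{equation}\label{E:kernel}
\mu*\tilde h+h*\tilde\mu=0 .
\end{equation}
For every real polynomial $q$, the distribution $iq(D)\mu$ is a solution. We call $\mu$ \emph{rigid} if there are no others.

The distributions supported in a closed convex cone containing no line form a commutative algebra under convolution. Those that vanish near $0$ form an ideal. For a vertex $v$ of $P$, let $\mu_v=\mu(\cdot+v)$ and let $\Gamma$ be the closed convex cone generated by $\supp\mu_v$. We say that $\mu$ is \emph{invertible at $v$} if $\kappa*\mu_v=\delta_0$ near $0$ for some distribution $\kappa$ supported in $\Gamma$. This forces $v\in\supp\mu$, and it is preserved under multiplication by $e^{-i\zeta\cdot x}$.

Here is a sufficient condition. Suppose that, for some distribution $L$ supported in $\Gamma$,
\begin{equation}\label{E:atom}
L*\mu_v=c\,\delta_0+\sigma\quad\text{near }0,
\end{equation}
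where $c\neq0$ and $\sigma$ is a measure with no atom at $0$. Restrict $\sigma$ to a ball on which its total variation is less than $|c|$. The Neumann series then inverts $c\,\delta_0+\sigma$ by a finite measure $m$ supported in $\Gamma$. We may take $\kappa=L*m$, and we may truncate $m$ to have compact support.

For example, if $u\in H^d(P)$ and $v$ is simple, then near $v$
\begin{equation}\label{E:faceatom}
\Big(\prod_{j\in S}\partial_j\Big)(u\,dy_S)=\sum_{T\subseteq S}\Big(\prod_{j\in T}\partial_j\,u\Big)dy_T .
\end{equation}
So $u\,dy_S$ is invertible at $v$ whenever $u(v)\neq0$.

We will use the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Ho}: nonzero compactly supported distributions satisfy $\conv\supp(f*g)=\conv\supp f+\conv\supp g$. Its use in uniqueness proofs for phase retrieval is well established; see \cite{HKM} for a recent instance. The discrete ancestors of the next lemma are in \cite{Br,Cr}.

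\begin{lemma}\label{L:rigid}
Let $V$ be a set of at least three vertices of $P$, and let $Q=\conv V$. Let $\mu$ be supported in $P$ and invertible at each $v\in V$. Suppose that either
\begin{enumerate}
\item[(a)] $\supp\mu\subseteq Q$, or
\item[(b)] $P\subseteq\R^3$ is a pyramid with base $Q$.
\end{enumerate}
Then $\mu$ is rigid.
\end{lemma}

\begin{proof}
For a compact convex set $K$, let $s_K(\theta)=\max_{x\in K}x\cdot\theta$, and let $K^\theta$ be the set of maximizers. In case (a), put $Q'=Q$ and $W=\R^d$. In case (b), put $Q'=P$, and let $W$ be the plane orthogonal to a segment joining the apex to a relative interior point of $Q$. In both cases $Q\subseteq\conv\supp\mu\subseteq Q'$, and $(Q')^\theta=Q^\theta$ for $0\neq\theta\in W$.

Let $\Theta$ be the set of $\theta\in W$ that are orthogonal to at most one edge of $Q$. Since $P$ is skew, $W\setminus\Theta$ is a finite union of subspaces of codimension two in $W$. Hence $\Theta$ is connected, and every segment in $W$ is a limit of segments in $\Theta$. Since $\dim Q\geq2$, for each $\theta\in\Theta$ at least one of $Q^\theta$ and $Q^{-\theta}$ is a vertex.
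\medskip

We first show that every nonzero solution $h$ satisfies
\begin{equation}\label{E:support}
V\subseteq\supp h\subseteq Q'.
\end{equation}
Let $K=\conv\supp h$ and $K_0=\conv\supp\mu$. By \eqref{E:kernel} and the Titchmarsh--Lions theorem, $K_0-K=K-K_0$. Therefore $\varphi=s_K-s_Q$ is even on $W$. If $Q^\theta$ is a vertex, then $s_Q$ is linear near $\theta$, so $\varphi$ is convex near $\theta$ and, by evenness, near $-\theta$. Thus $\varphi$ is locally convex on $\Theta$, and hence convex on $W$. Being even, convex and zero at the origin, it is nonnegative.

For $v\in V$, the set $N_v=\{\theta\in W:P^\theta=\{v\}\}$ is a nonempty open cone in $W$. On it we have $s_K\leq s_P=s_Q$, so $\varphi=0$ on $\pm N_v$. This shows that $v\in\supp h$. As $\varphi$ is subadditive and $N_v-N_v=W$, we also get $\varphi=0$ on $W$. In case (a) this means that $K=Q$. So \eqref{E:support} holds in both cases.
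\medskip

Now let $\Gamma_v$ be the cone generated by $Q'-v$. Let $\kappa_v$ be a local inverse of $\mu_v$, and put $r_v=\kappa_v*h(\cdot+v)$, which is supported in $\Gamma_v$. Suppose that $\theta\in W$, $Q^\theta=\{v\}$ and $Q^{-\theta}=\{v'\}$. Then the cone $\Gamma_v-\Gamma_{v'}$ contains no line. Translating \eqref{E:kernel} by $v-v'$ and convolving with $\kappa_v*\tilde\kappa_{v'}$ gives
\[
r_v+\tilde r_{v'}=0\quad\text{near }0 .
\]
For $\theta\in\Theta$, define a germ $r(\theta)$ at $0$ to be that of $r_v$ if $Q^\theta=\{v\}$, and that of $-\tilde r_{v'}$ if $Q^{-\theta}=\{v'\}$. The two definitions agree when both apply. So $r(\theta)$ is locally constant, and hence equals a fixed germ $r$.

Replacing $\theta$ by $-\theta$ gives $r=-\tilde r$. If $r$ is the germ of $r_v$, it is therefore supported in $\Gamma_v\cap(-\Gamma_v)=\{0\}$. Thus $r=iq(D)\delta_0$ for a real polynomial $q$. Convolving with $\mu_v$ shows that the solution $h-iq(D)\mu$ vanishes near $v$. By \eqref{E:support}, it is zero.
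\end{proof}

\subsection{Limits at high frequency}\label{S:profiles}
The idea of testing an inequality on its limits at infinity comes from the method of limit operators \cite{RRS}. Fix a sequence $(u_n)$ in the unit ball of $H^d(P)$ that converges weakly, and hence uniformly on $P$, to a function $u$ which vanishes at no vertex. We pass to subsequences freely.

Let $\mathcal A$ be a finite set of vectors containing $0$ and all differences of adjacent vertices. Let $\psi_1,\dots,\psi_\ell$ be the nonnegative functions
\begin{equation}\label{E:psi}
\log^+\frac{\jb{a\cdot\xi}}{\jb{a'\cdot\xi}}\quad(a,a'\in\mathcal A),\qquad\log\frac{w(\xi)}{w_v(\xi)}\quad(v\text{ simple}).
\end{equation}
A sequence $(\xi_n)$ has \emph{type} $\tau\subseteq[\ell]$ if $\psi_j(\xi_n)$ is bounded for $j\in\tau$ and tends to infinity for $j\notin\tau$. We consider only types that occur. The type $[\ell]$ is that of the bounded sequences. All other types are called \emph{unbounded}, and for them $|\xi_n|\to\infty$.

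For an unbounded type, a simple vertex $v$ is \emph{dominant} if $w_v(\xi_n)\asymp w(\xi_n)$, and an edge $e$ is \emph{slow} if $\jb{(\xi_n)_e}=o(|\xi_n|)$. The type is \emph{balanced} if no edge is slow. These notions depend only on the type, and there is always a dominant vertex.

By \eqref{E:decay}, the Fourier transforms of $e^{-i\xi_n\cdot x}u_n/w(\xi_n)$ are bounded by a fixed polynomial. Hence a subsequence converges to a distribution $\mu$ supported in $P$, and the Fourier transforms converge locally uniformly. We call $\mu$ a \emph{profile} of $(\xi_n)$. Below, $t_j$ and $w$ are evaluated at $\xi_n$.

\begin{lemma}\label{L:vertex}
Let $\mu$ be a profile of a sequence of unbounded type, and let $v$ be a simple vertex. If $v$ is not dominant, then $\mu=0$ on $O_v$. If $v$ is dominant and $S\subsetneq[d]$ contains every $j$ for which $t_j$ is bounded, then along a subsequence
\begin{equation}\label{E:vertex}
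\mu=\lim_n\frac{J_v\,e^{-i\xi_n\cdot x}\,u_n\,dy_S}{w\prod_{j\notin S}(it_j)}+b\qquad\text{on }O_v,
\end{equation}
where $b\in L_2(P)$. Moreover, $b=0$ if the type is not balanced, or if
\begin{equation}\label{E:null}
e^{-i\xi_n\cdot x}\partial^\gamma u_n\to0\quad\text{weakly in }L_2(P)\text{ for all multi-indices with }|\gamma|=d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(O_v)$. The first claim follows from $|\wh{\chi u_n}|\lesssim w_v$. For the second, apply \eqref{E:orthant} to $g=\chi u_n$. The terms with $T\subseteq S$ add up to $\prod_{j\in S}(1+it_j)\int ge^{-it\cdot y}dy_S$. Since $(1+it_j)/(it_j)\to1$ for $j\notin S$, they produce the limit in \eqref{E:vertex}. If $T\not\subseteq S$ and $T\neq[d]$, then $g_T$ stays in a compact subset of $L_1$ by Rellich's theorem. Its term tends to zero by the Riemann--Lebesgue lemma. For the same reason, only $\chi\,\partial_1\cdots\partial_du_n$ contributes to the term $T=[d]$. So \eqref{E:vertex} holds with $b$ a multiple of a weak limit of $e^{-i\xi_n\cdot x}\partial_1\cdots\partial_du_n$. This vanishes under \eqref{E:null}.

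If some edge is slow, then $|\xi_n|^dw\to\infty$, whereas $|\wh{\chi u_n}(\xi_n)|\lesssim|\xi_n|^{-d}$ for $\chi\in C_c^\infty(\inter P)$. Thus $\mu=0$ on $\inter P$, and so $b=0$.
\end{proof}

Take $v$ dominant, and let $S$ be exactly the set of $j$ for which $t_j$ is bounded. Then
\begin{equation}\label{E:local}
\mu=c\,i^{|S|-d}e^{-i\zeta\cdot x}u\,dy_S+b\qquad\text{on }O_v.
\end{equation}
Here $\zeta$ is a limit of the projections of $\xi_n$ onto the span of $(a_j)_{j\in S}$, and $c\neq0$. If $v=0$, then $c$ is real. If $b\neq0$, then $S=\emptyset$. By \eqref{E:atom} and \eqref{E:faceatom}, \emph{a profile is invertible at every dominant vertex}. In particular it is nonzero.

We call an unbounded type \emph{rigid} if all its profiles are rigid. We call it \emph{flat} if there are a facet $F$, finite measures $\nu_n$ supported in $F$, and a moderate function $\omega$ depending only on $\xi_F$, such that:
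\begin{itemize}
\item $|\wh{\nu_n}|\lesssim\omega$, uniformly in $n$;
\item whenever $(\xi_n)$ has this type and has profile $\mu$, a subsequence of $e^{-i\xi_n\cdot x}\nu_n/\omega(\xi_n)$ converges to a nonzero real multiple of $\mu$.
\end{itemize}

\begin{lemma}\label{L:types}
The set $\mathcal A$ can be chosen so that every unbounded type is rigid or flat, and every balanced type is rigid.
\end{lemma}

\begin{proof}
\emph{Simple polytopes.} Any $\mathcal A$ will do. Let $v'=v+a_1$ be a neighbor of $v$. For $j\geq2$, the vectors $a_1$ and $a_j$ span a two-dimensional face. Hence the edge vectors at $v'$ are
\begin{equation}\label{E:neighbor}
a_1'=-a_1,\qquad a_j'=p_ja_j+q_ja_1\quad(j\geq2),\qquad\text{with }p_j>0,\ q_j\in\R.
\end{equation}
It follows that if $v$ is dominant and $\jb{t_1}\lesssim\jb{t_j}$ for all $j$, then $v'$ is dominant.

Let $V$ be the set of dominant vertices. The projection of $\xi_n$ onto every edge of the face in \eqref{E:local} is bounded, so all vertices of that face lie in $V$. If the type is not balanced, Lemma \ref{L:vertex} therefore gives $\supp\mu\subseteq\conv V$. If it is balanced, all vertices are dominant and the same inclusion holds. When $|V|\geq3$, Lemma \ref{L:rigid}(a) shows that the type is rigid.

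Suppose that $|V|\leq2$. Take $v\in V$, and number its edges so that $\jb{t_1}\lesssim\jb{t_j}$ for all $j$. Then $V=\{v,v'\}$. Also $\jb{t_1}=o(\jb{t_j})$ for $j\geq2$, since otherwise a third vertex would be dominant. By \eqref{E:neighbor}, $t_j'/t_j\to p_j$ and $J_{v'}=J_v\prod_{j\geq2}p_j$. So formula \eqref{E:vertex} with $S=\{1\}$ gives the same expression on $O_v$ and on $O_{v'}$. Thus the type is flat, with $\nu_n=i^{1-d}u_n\,dy_{\{1\}}$, $\omega=\jb{t_1}^{-1}$, and $F$ any facet containing $[v,v']$.
\medskip

\emph{Pyramids.} Place the apex at $0$. For nonadjacent base vertices $v,v'$, the plane through $0,v,v'$ meets $\inter P$ and is parallel to no facet. So \eqref{E:lambda}, with $\theta$ its unit normal, defines positive numbers $\lambda,\lambda'$. We include each vector $\lambda'v+\lambda v'$ in $\mathcal A$.

If no edge is slow, all base vertices are dominant, and the type is rigid by Lemma \ref{L:rigid}(b).

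Suppose that a facet $F$ contains two slow edges. Then $|\xi_F|=o(|\xi|)$ along the sequence, and the slow edges are those parallel to $F$. In a skew pyramid these are just the edges of $F$. Hence $\omega_{F'}=o(\omega_F)$ for the other facets, and $w\asymp|\xi|^{-1}\omega_F$. Since $\omega_F\geq\jb{\xi_F}^{-2}$, the error in \eqref{E:facets} is $o(w)$. The type is therefore flat, with $\nu_n=i(u_n)_F$ and $\omega=\omega_F$.

In the remaining case there is a slow edge, but no facet contains two. Then \eqref{E:edges} applies, $w\asymp|\xi|^{-2}\max_e\jb{\xi_e}^{-1}$, and the error is $o(w)$. Only the set $E$ of edges for which $\jb{\xi_e}$ has the smallest order contributes to $\mu$. By \eqref{E:Ae}, the contribution of $e\in E$ is a nonzero real multiple of
\[
\lim_n\jb{(\xi_n)_e}\,e^{-i\xi_n\cdot x}(u_n)_e .
\]
If $(\xi_n)_e$ is bounded, this limit is a nonzero multiple of a modulation of $u_e$. Otherwise, by \eqref{E:div}, it consists of nonzero point masses at the two endpoints of $e$. Either way it is invertible at both endpoints.

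The set $E$ contains at most one base edge. It contains at most two lateral edges, because any three are linearly independent. It cannot contain a base edge together with $[0,v]$ and $[0,v']$, since that base edge would be parallel to $[v,v']$. So $|E|\leq2$. If $E=\{e\}$, the type is flat with $\nu_n=(u_n)_e$ and $\omega=\jb{\xi_e}^{-1}$. If $E$ consists of a base edge and a lateral edge, they are disjoint, and the type is rigid by Lemma \ref{L:rigid}(a).

It remains to consider $E=\{[0,v],[0,v']\}$ with $v,v'$ nonadjacent. Put $t=v\cdot\xi_n$ and $t'=v'\cdot\xi_n$. Suppose first that $|t|\asymp|t'|\to\infty$. Then $\mu$ is a positive multiple of the limit of
\[
-i|t|e^{-i\xi_n\cdot x}\Big[\Big(\frac\lambda t+\frac{\lambda'}{t'}\Big)u(0)\delta_0-\frac\lambda tu(v)\delta_v-\frac{\lambda'}{t'}u(v')\delta_{v'}\Big].
\]
By our choice of $\mathcal A$, the type determines whether the mass at $0$ survives in the limit. If it does, the type is rigid by Lemma \ref{L:rigid}(a). If it does not, the type is flat, with $F$ the base, $\omega=1$ and $\nu_n=i(u(v)\delta_v-u(v')\delta_{v'})$.

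Finally, suppose that $t$ and $t'$ are bounded. By Lemma \ref{L:rigid}(a), it suffices to show that $\mu$ is invertible at $0$. Put $\partial=v\cdot\nabla$ and $\partial'=v'\cdot\nabla$. Let $I,I',I''$ be the fundamental solutions of $\partial$, $\partial'$ and $\lambda'\partial+\lambda\partial'$ given by measures on the rays through $v$, $v'$ and $\lambda'v+\lambda v'$. The third ray lies between the first two, because $\lambda,\lambda'>0$. The traces of $u$ on edges belong to $H^2$. Up to a constant and a modulation, Taylor's formula therefore gives
\[
\mu=u(0)(\lambda I+\lambda'I')+I*I*\sigma+I'*I'*\sigma'\quad\text{near }0,
\]
with finite measures $\sigma,\sigma'$ on the two edges. We have $\lambda\partial'I''*I=I-\lambda'I''$ and $\lambda'\partial I''*I'=I'-\lambda I''$. Hence, near $0$,
\[
(\partial\partial'I'')*\mu=u(0)\delta_0+\frac{(I-\lambda'I'')*\sigma}{\lambda}+\frac{(I'-\lambda I'')*\sigma'}{\lambda'} .
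\]
The last two measures have no atoms, so \eqref{E:atom} holds.
\end{proof}

\subsection{Proof of Proposition \ref{P:linear}}
Suppose that the proposition fails. Then there are $u_n\rightharpoonup u$ as in Section \ref{S:profiles} and $h_n\in L_2(P)$ such that
\[
\|h_n\|=1,\qquad\re\langle h_n,iu_n\rangle=0,\qquad E_n:=w^{-1}\re(\overline{\wh{u_n}}\,\wh{h_n})\to0\text{ in }L_2 .
\]
Define $\rho_n>0$ by
\[
\rho_n(\xi)^2=c_0\int|\wh{h_n}(\xi+\eta)|^2\jb\eta^{-d-1}\,d\eta,
\]
where the dimensional constant $c_0$ makes $\int\rho_n^2=1$. The functions $\rho_n$ are moderate, uniformly in $n$. Since $\wh{h_n}$ is reproduced by convolution with a fixed Schwartz function, $|\wh{h_n}|\lesssim\rho_n$. Hence, for any $(\xi_n)$, a subsequence of
\begin{equation}\label{E:hlimit}
e^{-i\xi_n\cdot x}h_n/\rho_n(\xi_n)
\end{equation}
converges to a distribution supported in $P$.
\medskip

\emph{Step 1: no concentration at bounded or balanced frequencies.} We show that for every $\vp>0$,
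\begin{equation}\label{E:noconc}
\sup\{\rho_n(\xi):\jb{\xi_e}\geq\vp\jb\xi\text{ for all edges }e\}\longrightarrow0 .
\end{equation}
By dominated convergence, it suffices to prove that every weak limit $h\in L_2(P)$ of $e^{-i\xi_n\cdot x}h_n$ is zero when $(\xi_n)$ is bounded or of balanced type.

In the bounded case we may take $\xi_n=0$. Then $h$ is a solution for $u$, which is rigid by \eqref{E:faceatom} and Lemma \ref{L:rigid}. So $h=iq(D)u$. Suppose that $q$ has degree $m\geq1$ and leading part $q_m$. At a simple vertex $v$, as $r\searrow0$,
\[
r^mh(v+r\,\cdot)\longrightarrow iu(v)q_m(D)\one_{C_v}
\]
in the sense of distributions. The limit is nonzero, as one sees by applying $\partial_1\cdots\partial_d$. But the left side tends to zero locally in $L_2$. For $m\geq d/2$ this holds because $h\in L_2$. For $m<d/2$ it holds because $h$ agrees in $\inter P$ with a function in $H^{d-m}(P)\subseteq L_\infty$. Thus $q$ is constant, and $\re\langle h,iu\rangle=0$ gives $h=0$.

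In the balanced case, $h$ is a solution for a profile $\mu$, so $h=iq(D)\mu$ by Lemma \ref{L:types}. Near a simple vertex $v$ we have $\mu=c\,\delta_v+b$, with $c\neq0$ and $b\in L_2$. If $q\neq0$ has degree $m$, then $r^{d+m}h(v+r\,\cdot)\to icq_m(D)\delta_0\neq0$. This is impossible for an integrable $h$. So \eqref{E:noconc} holds.
\medskip

\emph{Step 2: Hardy space functions.} For each unbounded type we construct continuous functions $Z_n$ and a unit vector $\theta$ with three properties.
\begin{enumerate}
\item[(Z1)] $|Z_n|\lesssim\rho_n$, uniformly in $n$.
\item[(Z2)] On almost every line in the direction $\theta$, the function $Z_n$ belongs to the Hardy space $\mathscr H^2$ of a half-plane.
\item[(Z3)] Let $(\xi_n)$ have this type and profile $\mu$, and assume \eqref{E:null} if the type is balanced. Suppose that \eqref{E:hlimit} converges to a solution $h$ for $\mu$, and that the limits $z_\eta=\lim Z_n(\xi_n+\eta)/\rho_n(\xi_n)$ exist for $\eta\in\Q^d$. Then every $z_\eta$ lies in $i\R$, and if they all vanish then $h=0$.
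\end{enumerate}

For a flat type, let $\theta$ be the outer normal of $F$ and put
\[
Z_n=\omega^{-1}\,\overline{\wh{\nu_n}}\,\wh{h_n}.
\]
Property (Z1) is immediate. The $L_2$ function $\tilde\nu_n*h_n$ is supported in $P-F\subseteq\{x\cdot\theta\leq0\}$, and $\omega$ is constant in the direction $\theta$. So (Z2) follows from the Paley--Wiener theorem. Since $\omega$ is moderate, $z_\eta$ is a nonzero real multiple of $\overline{\wh\mu(\eta)}\,\wh h(\eta)\in i\R$. Both factors are real analytic and $\mu\neq0$, which gives (Z3).

For a rigid type, choose a dominant vertex $v$. A translation of $P$ multiplies $\wh{u_n}$ and $\wh{h_n}$ by the same unimodular function, so we may assume $v=0$. Let $S$ be as in \eqref{E:local}, and put $\nu=i^{|S|-d}u\,dy_S$. By \eqref{E:faceatom}, $\nu$ has a local inverse $\kappa=(\prod_{j\in S}\partial_j)m$, where $m$ is a finite measure with compact support in the cone generated by $(a_j)_{j\in S}$. Choose a neighborhood $U$ of $0$ on which $\kappa*\nu=\delta_0$ and which misses $C_0+(C_0\setminus O_0)$. Take $\chi\in C_c^\infty(U)$ equal to $1$ near $0$, and put
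\[
Z_n=\omega\cdot\big(\chi\,(\kappa*h_n)\big)^{\wedge},\qquad\omega=\prod_{j\in S}\jb{t_j}^{-1}.
\]
Since $|\wh\kappa|\lesssim\omega^{-1}$, the functions $\omega$ and $\rho_n$ are moderate, and $\wh\chi$ is a Schwartz function, (Z1) holds. Let $\theta$ be the outer normal of a facet containing $\supp\nu$. By Leibniz's rule, $Z_n$ is a finite sum of terms, each a bounded function of $(t_j)_{j\in S}$ times the Fourier transform of an element of $L_2(C_0)$. These $t_j$ are constant in the direction $\theta$, so (Z2) holds.

In the situation of (Z3), rigidity gives $h=iq(D)\mu$. Moreover, \eqref{E:local} holds with $b=0$ and $c\in\R\setminus\{0\}$. We have $e^{-i\xi_n\cdot x}\kappa\to e^{-i\zeta\cdot x}\kappa$, and $(e^{-i\zeta\cdot x}\kappa)*\mu=c\,\delta_0$ on $U$. Therefore
\[
\frac{e^{-i\xi_n\cdot x}\chi\,(\kappa*h_n)}{\rho_n(\xi_n)}\longrightarrow\chi\,\big((e^{-i\zeta\cdot x}\kappa)*h\big)=icq(D)\delta_0 .
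\]
Thus $z_\eta=ic\,\omega(\zeta+\eta)q(\eta)$, which proves (Z3).
\medskip

\emph{Step 3: a random frequency.} Choose $\xi$ at random with density $\rho_n^2$. Consider the random variables $\psi_j(\xi)\in[0,\infty]$, together with
\[
\frac{\wh{h_n}(\xi)}{\rho_n(\xi)},\qquad\frac{E_n(\xi+\eta)}{\rho_n(\xi)},\qquad\frac{Z_n(\xi+\eta)}{\rho_n(\xi)},\qquad\wh{(\partial^\gamma u_n)_P}(\xi+\eta),
\]
for all $\eta\in\Q^d$, all $|\gamma|=d$, and the functions $Z_n$ of all unbounded types. Each displayed variable is bounded uniformly in $n$. After passing to a subsequence, their joint laws converge weakly to a probability measure $\PP$ on a compact metrizable product space $\Omega$. Denote the coordinates on $\Omega$ by $\psi_j$, $X$, $e_\eta$, $z_\eta$ and $b_{\gamma,\eta}$, in the order listed. Then
\begin{equation}\label{E:mass}
\int|X|^2\,d\PP=(2\pi)^d,\qquad\int|e_\eta|^2\,d\PP=\lim_n\|E_n\|^2=0 .
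\end{equation}

Let $\Omega_\tau$ be the set on which $\psi_j<\infty$ exactly for $j\in\tau$. Each point of $\Omega_\tau\cap\supp\PP$ is the limit of the values of our variables along some sequence $(\xi_n)$ of type $\tau$.

By \eqref{E:noconc}, $\rho_n\to0$ locally uniformly, so $\PP(\Omega_{[\ell]})=0$. Next, consider the open subset of $\Omega$ on which all the $\psi_j$ that compare two edges are less than a fixed number. The functions $\wh{(\partial^\gamma u_n)_P}$ are bounded in $L_2$. By \eqref{E:noconc} and the portmanteau theorem, $|b_{\gamma,\eta}|^2$ has integral zero over this open set. Hence $b_{\gamma,\eta}=0$ almost everywhere on $\Omega_\tau$ for every balanced $\tau$.

Fix an unbounded type $\tau$. For almost every point of $\Omega_\tau$, take an approximating sequence $(\xi_n)$, a profile $\mu$, and a limit $h$ of \eqref{E:hlimit}. Since all $e_\eta$ vanish and $w$ is moderate, $h$ is a solution for $\mu$. If $\tau$ is balanced, the vanishing of all $b_{\gamma,\eta}$ gives \eqref{E:null}. Also $X=\wh h(0)$. So (Z3), for the functions $Z_n$ of type $\tau$, shows that almost everywhere on $\Omega_\tau$
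\begin{equation}\label{E:imag}
z_\eta\in i\R\text{ for all }\eta,\qquad\text{and }X=0\text{ if all }z_\eta\text{ vanish.}
\end{equation}
\medskip

\emph{Step 4: separating the types.} We use Fefferman's inequality \cite[Chapter VI]{Ga}: if $G$ belongs to the Hardy space $\mathscr H^1$ of a half-plane and $\phi\in L_\infty(\R)$, then $|\int_\R\phi G|\lesssim\|\phi\|_{\mathrm{BMO}}\|G\|_{L_1}$. For $M\geq1$, let
\[
\phi_M=\prod_{j\in\tau}e^{-\psi_j/M}\prod_{j\notin\tau}(1-e^{-\psi_j/M}).
\]
On any line, $\log\jb{a\cdot\xi}$ is either constant or an affine reparametrization of $\log\jb\cdot\in\mathrm{BMO}(\R)$. Its BMO seminorm is therefore bounded by an absolute constant. By \eqref{E:psi}, $\phi_M$ is a Lipschitz function of the finitely many quantities $\log\jb{a\cdot\xi}$, $a\in\mathcal A$, with Lipschitz constant $O(1/M)$. Thus $\phi_M$ has BMO seminorm $O(1/M)$ on every line.

By (Z2), $Z_n(\cdot+\eta)^2\in\mathscr H^1$ on almost every line in the direction $\theta$. Fefferman's inequality, Fubini's theorem and (Z1) give
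\[
\Big|\int_{\R^d}\phi_M(\xi)Z_n(\xi+\eta)^2\,d\xi\Big|\lesssim\frac{\|Z_n\|^2}M\lesssim\frac1M .
\]
As a function on $\Omega$, $\phi_M$ is continuous, and it converges boundedly to the indicator of $\Omega_\tau$ as $M\to\infty$. Letting first $n\to\infty$ and then $M\to\infty$, we obtain
\[
\int_{\Omega_\tau}z_\eta^2\,d\PP=0 .
\]
By \eqref{E:imag}, $z_\eta^2=-|z_\eta|^2$ almost everywhere on $\Omega_\tau$. Hence all $z_\eta$, and with them $X$, vanish almost everywhere on $\Omega_\tau$. This holds for every unbounded type, so $X=0$ almost everywhere. This contradicts \eqref{E:mass}, and proves Proposition \ref{P:linear} and Theorem \ref{T:main}. \qed

\section{Generic polytopes and Fourier frames}\label{S:examples}

Call $P\subseteq\R^d$ \emph{stable} if the Fourier transform does Lipschitz stable phase retrieval on $\B^d(R)$ for every $R>0$. Theorems \ref{T:nonsimple} and \ref{T:main} give the following classification.

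\begin{theorem}\label{T:class}
A polytope in general position in $\R^3$ is stable if and only if it is simple or a pyramid.
\end{theorem}

A generic polytope can be specified by its facets or by its vertices. The two choices lead to opposite answers.

\begin{theorem}
For almost every choice of $n$ closed half-spaces in $\R^d$, their intersection is stable whenever it is bounded with nonempty interior. For almost every choice of $n\geq4$ points in $\R^3$, their convex hull is stable only if it is a tetrahedron.
\end{theorem}

\begin{proof}
For almost every choice of hyperplanes, any $d$ of them, indexed by a set $I$, meet in one point $v_I$, and no $d+1$ of them meet. The polytope is then simple, and we must show that it is skew. Parallelism of $v_I-v_J$ and $v_K-v_L$, with $I\neq J$ and $K\neq L$, is an algebraic condition on the hyperplanes. So it holds either on a null set or identically.

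Suppose that it holds identically. Identify $\R^d$ with the monic real polynomials of degree $d$, and take the hyperplanes $\{p:p(x_i)=0\}$. Then $v_I(z)=\prod_{i\in I}(z-x_i)$. The indices $i$ for which $(v_I-v_J)(x_i)$ vanishes identically are those in $I\cap J$. Hence $I\cap J=K\cap L$. Cancel the common factors, leaving index sets of size $m$.

If $m=1$, the four points lie on one line, which contains at most two vertices of the polytope. If $m\geq2$, let $\sigma_k(I)$ be the $k$th elementary symmetric polynomial in $(x_i)_{i\in I}$. Comparing the two leading coefficients gives
\[
(\sigma_2(I)-\sigma_2(J))(\sigma_1(K)-\sigma_1(L))=(\sigma_2(K)-\sigma_2(L))(\sigma_1(I)-\sigma_1(J)).
\]
The linear form $\sigma_1(I)-\sigma_1(J)$ does not divide $\sigma_2(I)-\sigma_2(J)$. It therefore divides $\sigma_1(K)-\sigma_1(L)$, and so $\{I,J\}=\{K,L\}$. Thus the polytope is skew almost surely, and Theorem \ref{T:main} applies.

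For almost every choice of points in $\R^3$, the differences along any two pairs, or along any three pairs that do not form a triangle, are linearly independent. The convex hull is then in general position and has triangular facets. If it is a pyramid, it is a tetrahedron. If it is simple, it is a tetrahedron by Euler's formula. Now apply Theorem \ref{T:class}.
\end{proof}

We finish by returning to frames. If $P$ lies in the open cube $(0,\pi)^d$, then $\Phi=(e^{ik\cdot x})_{k\in\Z^d}$ is a tight frame for $L_2(P)$, with analysis operator $f\mapsto(\wh f(k))_{k\in\Z^d}$. This is the usual twofold oversampling of diffraction imaging.

\begin{theorem}
Let $P\subseteq(0,\pi)^d$ be as in Theorem \ref{T:main}.
\begin{enumerate}
\item[(i)] The frame $\Phi$ does Lipschitz stable phase retrieval on $\B^d(R)$ for every $R>0$.
\item[(ii)] There is $\vp>0$, depending only on $P$, with the following property. Let $\mathbb C\one_P=V_1\subseteq V_2\subseteq\cdots$ be finite-dimensional subspaces of $H^d(P)$, and put $M_m=\sup\{\|p\|_{H^d(P)}:p\in V_m,\ \|p\|=1\}$. If $\beta_m>0$ and $\sum_{m\geq2}M_m\beta_m\leq\vp$, then $\Phi$ does Lipschitz stable phase retrieval on the set $\B\subseteq L_2(P)$ in \eqref{E:CCD}.
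\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $f$ and $g$ as in \eqref{E:intensity}. The function $A=|\wh f|^2-|\wh g|^2$ is the Fourier transform of an $L_2$ function supported in the compact set $P-P\subseteq(-\pi,\pi)^d$. Hence $A(\xi)=\sum_kA(k)\varphi(\xi-k)$ for a fixed Schwartz function $\varphi$. Since $w$ is moderate, Schur's test and \eqref{E:decay} give
\[
\|A/w\|_{L_2(\R^d)}\lesssim\|A/w\|_{\ell_2(\Z^d)}\lesssim\big\||\wh f|-|\wh g|\big\|_{\ell_2(\Z^d)}.
\]
Together with \eqref{E:intensity}, this proves (i).

For (ii), let $f\in\B$ with $\|f\|=1$. As $M_m\geq1$, we have $\beta_m\to0$ and $\Pi_mf\to f$. Since $\|(\Pi_{m+1}-\Pi_m)f\|\leq\beta_{m+1}$, it follows that $\|f-\Pi_1f\|_{H^d(P)}\leq\vp$. For small $\vp$, the function $\Pi_1f$ is a constant of modulus close to $|P|^{-1/2}$. By the Sobolev embedding, $f\in\B^d(R)$ with $R$ depending only on $P$. So (i) applies.
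\end{proof}

\begin{remark}\label{R:final}
The vertex condition cannot be dropped. On a triangle with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$, the functions $\lambda_1-\lambda_2\pm\lambda_1\lambda_2$ vanish at only one vertex. They equal $((v_2-v_1)\cdot\nabla\pm1)(\lambda_1\lambda_2\one_P)$, so they have the same Fourier modulus. Skewness cannot simply be dropped either: if $P=-P$, then $f$ and $\tilde f$ lie in the same set $\B^s(R)$ and have the same Fourier modulus. Finally, the constant in Theorem \ref{T:main} comes from a compactness argument, and we do not estimate its dependence on $P$ or $R$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AG} R.~Alaifari and P.~Grohs, Phase retrieval in the general setting of continuous frames for Banach spaces, \emph{SIAM J. Math. Anal.} 49 (2017).
\bibitem{BEGM} A.~Barnett, C.~L.~Epstein, L.~Greengard and J.~Magland, Geometry of the phase retrieval problem, \emph{Inverse Problems} 36 (2020); arXiv:1808.10747.
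\bibitem{BDPTR} S.~Bertolini, J.~de Dios Pont, B.~Pineau, M.~A.~Taylor and J.~P.~G.~Ramos, $L^2$-stability for STFT phase retrieval, arXiv:2605.20527.
\bibitem{Bi} G.~Bianchi, The covariogram determines three-dimensional convex polytopes, \emph{Adv. Math.} 220 (2009).
\bibitem{Br} B.~J.~Brames, Unique phase retrieval with explicit support information, \emph{Opt. Lett.} 11 (1986).
\bibitem{CCD} J.~Cahill, P.~G.~Casazza and I.~Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, \emph{Trans. Amer. Math. Soc. Ser. B} 3 (2016), 63--76.
\bibitem{Cr} T.~R.~Crimmins, Phase retrieval for discrete functions with support constraints, \emph{J. Opt. Soc. Amer. A} 4 (1987).
\bibitem{Fi} J.~R.~Fienup, Reconstruction of objects having latent reference points, \emph{J. Opt. Soc. Amer.} 73 (1983), 1421--1426.
\bibitem{FT} D.~Freeman and M.~A.~Taylor, The Cahill-Casazza-Daubechies problem on H\"older stable phase retrieval, arXiv preprint, December 2025.
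\bibitem{Ga} J.~B.~Garnett, \emph{Bounded Analytic Functions}, revised first edition, Springer, 2007.
\bibitem{GF} M.~Guizar-Sicairos and J.~R.~Fienup, Holography with extended reference by autocorrelation linear differential operation, \emph{Opt. Express} 15 (2007).
\bibitem{Ha} M.~H.~Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, \emph{IEEE Trans. Acoust. Speech Signal Process.} 30 (1982).
\bibitem{HKM} T.~Hohage, M.~Karimi and B.~M\"uller, Holographic X-ray phase contrast imaging with partial coherence: uniqueness and reconstructions from intensity correlations, arXiv:2605.30146.
\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, second edition, Springer, 1990.
\bibitem{Ma} S.~Maretzke, Regularized Newton methods for simultaneous Radon inversion and phase retrieval in phase contrast tomography, arXiv:1502.05073.
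\bibitem{RRS} V.~Rabinovich, S.~Roch and B.~Silbermann, \emph{Limit Operators and Their Applications in Operator Theory}, Birkh\"auser, 2004.
\bibitem{Ro} J.~Rosenblatt, Phase retrieval, \emph{Comm. Math. Phys.} 95 (1984), 317--343.
\bibitem{St} S.~Steinerberger, On the stability of Fourier phase retrieval, \emph{J. Fourier Anal. Appl.} 28 (2022); arXiv:2004.06671.
\bibitem{XX} Y.~Xia and Z.~Xu, Fourier phase retrieval for finite unions of intervals, arXiv:2606.19855.
\bibitem{ZZ} R.~Zhang and H.~Zhang, Stability of sparse crystallographic phase retrieval, arXiv:2611.40405.
\end{thebibliography}

\end{document}
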